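\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{A Short Proof of Achievability for Non-Adaptive Group Testing
With Markovian Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit non-adaptive group testing when a two-state Markov chain
infects a logarithmic number of items in bursts. A theorem of Ravi and
Shomorony states that per-item decoding can come within a factor
$1/\ln 2$ of the entropy bound. We give a short, self-contained proof.
Blocks of consecutive items are repeatedly thrown into random bins, and
an item is cleared if it appears in a negative test. The analysis
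consists of a count of the infected blocks and one collision
probability, which is at most $1/2$.
\end{abstract}

\section{Introduction}

Suppose that $n$ items are arranged on a line and that infections occur
in runs of neighboring items. We wish to find every infected item using
pooled tests~\cite{dorfman}, all of which are chosen before any outcome
is seen.

Independent infections provide the baseline. If each item is infected
with probability $q_n=\Theta(\log n/n)$, then about
$nq_n\log n/\ln 2$ tests suffice, even when each item is decoded
separately from the others~\cite{separate,jas}. Ravi and
Shomorony~\cite{rs}, motivated in part by probe design in spatial
transcriptomics, let a Markov chain generate bursts of mean length
$1/\beta$. Their main theorem lowers the number of tests to
\begin{equation}\label{eq:goal}
 T=(1+o(1))\,\frac{\beta\,nq_n\log n}{\ln 2}.
\end{equation}
Their argument samples blocks and then items within blocks, and adds a
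threshold to the decoder. It uses a Chernoff bound for false negatives,
Jensen's inequality for false positives, and an optimization over the
sampling probability.

We obtain \eqref{eq:goal} without these steps. There are about
$\beta nq_n$ bursts. If the line is cut into blocks of slowly growing
length, the number of infected blocks is essentially no larger. Throw
the blocks into $\beta nq_n/\ln 2$ bins and test each bin. An uninfected
block then avoids all the infected ones with probability about $1/2$, so
$\log n$ rounds clear all uninfected blocks. This accounts for each
factor in \eqref{eq:goal}. To see inside the infected blocks, we also
split the bins by position within the block. Since infected blocks are
few, this is needed only in a few rounds, and its cost is negligible.
In summary:

\begin{itemize}
\item We prove \eqref{eq:goal} with exact recovery and per-item
decoding, using only the union bound and the inequalities of Markov and
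Chebyshev. The entire proof is Section~\ref{sec:proof} together with
Appendix~\ref{app:count}.
\item As a by-product, we show that the factor $1/\ln 2$ can be removed
if joint decoding is allowed.
\end{itemize}

\noindent\textbf{Related Work:}
The model, the theorem, and the use of contiguous blocks in this model
are from~\cite{rs}. Our decoder is the classical COMP
rule~\cite{ks,chan}. Johnson, Aldridge and Scarlett~\cite{jas} showed
that COMP attains the constant $1/\ln 2$ for uniformly placed infections
when the columns have nearly constant weight. Using one bin per round is
a standard way to obtain constant weight, and goes back to Kautz and
Singleton~\cite{ks}.

The design closest to ours is that of Nikolopoulos
\emph{et al.}~\cite[Sec.~4.3]{community} for a population divided into
families. One group of tests finds the infected families, and a second
pools members of different families by position. Each member appears
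once in the second group, and some false positives are tolerated. We
repeat this second group with fresh random bins, which gives exact
recovery. Merging neighbors into a single unit is also familiar from the
search for one run of consecutive positives~\cite{colbourn,mj}. Other
work on correlated infections includes decoders for Markov
priors~\cite{portnoy} and designs for clusters in a contact
graph~\cite{graph}.

\section{Problem Setting}

We use the model of~\cite{rs}. Let $U_i=1$ if item $i$ is infected and
$U_i=0$ otherwise. The vector $U^n=(U_1,\dots,U_n)$ is a stationary
Markov chain that moves from $0$ to $1$ with probability
$\alpha_n=k'\log n/n$ and from $1$ to $0$ with probability $\beta$,
where $k'>0$ and $\beta\in(0,1)$ are constants. Thus every item is
infected with probability $q_n=\alpha_n/(\alpha_n+\beta)$. We write
\begin{equation}\label{eq:lambda}
 \lambda:=n\alpha_n=k'\log n\sim\beta nq_n .
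\end{equation}

The rows of a matrix $\mathsf X\in\{0,1\}^{T\times n}$ specify the
tests. The outcome $Y_t$ is $1$ (positive) if test $t$ contains an
infected item, and $0$ (negative) otherwise. A decoder computes an
estimate $\hat U^n$ from $\mathsf X$ and $Y=(Y_1,\dots,Y_T)$, and $\E$
is the event $\hat U^n\ne U^n$. The decoder is \emph{per-item} if it
computes $\hat U_i$ from $Y$ and the $i$th column of $\mathsf X$ alone.

\begin{definition}[\cite{rs}]
Call $\tau$ an achievable rate if some sequence of test matrices and
decoders has $T/(nq_n\log n)\to\tau$ and $\Pr(\E)\to0$. The infimum of
the achievable rates is denoted by $\tau^*$.
\end{definition}

\noindent\textbf{Notation:}
We write $\log$ for $\log_2$, and $a\sim b$ when $a/b\to1$. All limits
are as $n\to\infty$, and $n$ is assumed to be large.

\section{Main Results}

The benchmark is the following lower bound, which~\cite{rs} derives from
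the entropy bound of~\cite{wolf}.

\begin{theorem}[Converse]\label{thm:conv}
Every achievable rate is at least $\beta$.
\end{theorem}

For completeness, Appendix~\ref{app:conv} contains a direct proof. Our
subject is the main theorem of~\cite{rs}.

\begin{theorem}[Achievability]\label{thm:ach}
The rate $\beta/\ln2$ is achievable with a per-item decoder. In
particular,
\[
 \tau^*\le\frac{\beta}{\ln 2}.
\]
\end{theorem}

The possible gain from joint decoding is left open in~\cite{rs}.
Replacing one part of our design settles it, as shown in
Appendix~\ref{app:joint}.

\begin{proposition}[Joint decoding]\label{prop:joint}
The rate $\beta$ is achievable. Hence $\tau^*=\beta$.
\end{proposition}

Neither Theorem~\ref{thm:conv} nor Proposition~\ref{prop:joint} is used
in the proof of Theorem~\ref{thm:ach}.

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:proof}

\subsection{Testing and Decoding Scheme}

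Set
\begin{align*}
 C&=\lceil(\log n)^{1/3}\rceil, & K&=(1+2/\sqrt C\,)\lambda,\\
 r&=\lceil\log n\rceil, & m&=\lceil K/\ln2\rceil+1 .
\end{align*}
Cut the items into $\lceil n/C\rceil\le 2n/C$ blocks of $C$ consecutive
items, the last block possibly being shorter. In each of $r$ rounds,
throw every block into one of $m$ bins. All throws are uniform, and
independent of each other and of $U^n$. There are two kinds of tests.
\begin{itemize}
\item In every round, each bin gives one \emph{whole test}, which
contains all items of all blocks in the bin.
\item In the first $C$ rounds, each bin also gives $C$ \emph{split
tests}. The $j$th of these contains the $j$th item of each block in the
bin.
\end{itemize}
Since $C^2=o(\log n)$, the number of tests is, by \eqref{eq:lambda},
\begin{equation}\label{eq:T}
 T=m(r+C^2)\sim\frac{\lambda\log n}{\ln2}
 \sim\frac{\beta}{\ln 2}\,nq_n\log n .
\end{equation}

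The decoder sets $\hat U_i=0$ if item $i$ belongs to a negative test,
and $\hat U_i=1$ otherwise. This rule is per-item, and it is always
correct on infected items.

\subsection{Error Analysis}\label{sec:error}

Call a block \emph{infected} if it contains an infected item, and
\emph{clean} otherwise. Let $N$ be the number of infected blocks. We
need just one fact about the Markov chain, proved in
Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
$\Pr(N>K)\to0$.
\end{lemma}

Fix any infection vector with $N\le K$, so that only the throws are
random. Say that a block \emph{collides} in a round if it shares its bin
with an infected block other than itself. Each other block misses that
bin independently with probability $1-1/m$, and
\[
 \Bigl(1-\frac1m\Bigr)^{K}=\Bigl(1+\frac1{m-1}\Bigr)^{-K}
 \ge e^{-K/(m-1)}\ge\frac12 .
\]
Hence any given block, clean or infected, collides with probability at
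most $1/2$ in each round, independently across rounds.

Now let $i$ be an uninfected item, and let $B$ be its block.
\begin{enumerate}
\item Suppose that $B$ is clean and avoids collision in some round. Then
the whole test of its bin in that round is negative, so $\hat U_i=0$.
\item Suppose that $B$ is infected and avoids collision in one of the
first $C$ rounds. The split test containing $i$ in that round consists
of $i$ and items of clean blocks. It is negative, so $\hat U_i=0$.
\end{enumerate}
An error therefore requires a clean block that collides in all $r$
rounds, or an infected block that collides in all of the first $C$
rounds. Taking a union bound over blocks and then averaging over $U^n$,
we get
\begin{equation}\label{eq:err}
 \Pr(\E)\le\Pr(N>K)+\frac{2n}{C}\,2^{-r}+K2^{-C}.
\end{equation}
The first term vanishes by Lemma~\ref{lem:count}, the second is at most
$2/C$, and the third vanishes because $K=O(C^3)$.

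For each $n$, some fixed outcome of the throws has error probability no
larger than the average \eqref{eq:err}. Together with \eqref{eq:T}, this
proves Theorem~\ref{thm:ach}. \hfill$\square$

\smallskip
\noindent\emph{Remark.}
The split tests also address a difficulty in the original argument.
In~\cite[Lemma~2]{rs}, an item of a selected block is kept with
probability $1-1/n$. The items of a given block then have identical
columns with probability $1-O(\log^2 n/n)$. In that case they all receive
the same label, even if only some of them are infected. The analysis
does not detect this because \cite[Eq.~(19)]{rs} multiplies the
probabilities of test outcomes that are independent only given $U^n$.
This is why we fix $U^n$ before using independence.

\section{Conclusion}

We proved the achievability theorem of~\cite{rs} by applying one
collision bound twice, to clean blocks over many rounds and to infected
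blocks over a few. The Markov chain enters only through
Lemma~\ref{lem:count}, so the scheme works for any infection model that
satisfies this lemma. When $nq_n$ grows polynomially in $n$, our split
tests are no longer negligible, and we do not determine the best rate in
that regime.

\appendices

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Generate the chain from $U_1$ and independent coins
$\xi_i\sim\mathrm{Bern}(\alpha_n)$ and $\eta_i\sim\mathrm{Bern}(1-\beta)$,
$2\le i\le n$. Take $U_i=\xi_i$ if $U_{i-1}=0$, and $U_i=\eta_i$
otherwise. Let $S=\sum_i\xi_i$, and let $A$ be the number of blocks
whose first item is infected. An infected block that is not counted by
$A$ contains a transition from $0$ to $1$, and hence an index with
$\xi_i=1$. Therefore $N\le A+S$.

Since $q_n\le\alpha_n/\beta$, we have
$\mathbb E[A]\le2\lambda/(\beta C)$. The binomial variable $S$ has mean
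and variance at most $\lambda$. By the inequalities of Markov and
Chebyshev,
\begin{align*}
 \Pr(N>K)&\le\Pr\Bigl(A>\frac{\lambda}{\sqrt C}\Bigr)
 +\Pr\Bigl(S>\lambda+\frac{\lambda}{\sqrt C}\Bigr)\\
 &\le\frac{2}{\beta\sqrt C}+\frac{C}{\lambda}\;\to\;0 .
\end{align*}
\hfill$\square$

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We use a counting argument in the style of~\cite{bja}. Fix
$\varepsilon\in(0,1)$, and let $D$ be the number of transitions from $0$
to $1$ in $U^n$. With the coins of Appendix~\ref{app:count}, $S-D$
counts the indices with $U_{i-1}=\xi_i=1$, so its mean is at most
$nq_n\alpha_n\to0$. Chebyshev's inequality for $S$ now shows that
$D\ge(1-\varepsilon)\lambda$ with probability $1-o(1)$.

Each vector with that many transitions has probability at most
$\alpha_n^{(1-\varepsilon)\lambda}$. For a fixed matrix, a decoder can
be correct on at most $2^T$ vectors. Thus
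\[
 1-\Pr(\E)\le o(1)+2^T\alpha_n^{(1-\varepsilon)\lambda}.
\]
If $\Pr(\E)\to0$, then $T\ge(1-\varepsilon)\lambda\log(1/\alpha_n)-1$
for large $n$. Since $\lambda\log(1/\alpha_n)\sim\beta nq_n\log n$ and
$\varepsilon$ is arbitrary, the rate is at least $\beta$.
\hfill$\square$

\section{Proof of Proposition~\ref{prop:joint}}\label{app:joint}

We find the infected blocks using Seb\H{o}'s union bound~\cite{sebo}
(see also~\cite[Lemma~8]{abg}), adapted to an unknown $N$. Keep the
split tests. Replace the whole tests by $T_1=\lceil K\log(nKC)\rceil$
new tests, each of which includes each block independently with
probability $1-x$, where $x=2^{-1/K}$. Then
$T=T_1+mC^2\sim\lambda\log n$, so the rate is $\beta$.

Call a set of blocks \emph{consistent} if the new tests that meet it are
exactly the positive new tests. The decoder chooses a smallest
consistent set $\hat\I$. It declares an item infected if the item's
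block is in $\hat\I$ and all split tests containing the item are
positive.

Fix an infection vector whose set $\I$ of infected blocks has size
$N\le K$. By the second case in Section~\ref{sec:error}, the probability
that $\hat\I=\I$ and the decoder errs is at most $K2^{-C}$.

Suppose that $\hat\I\ne\I$. Since $\I$ is consistent, we have
$|\hat\I|\le N$, and adding blocks of $\I$ to $\hat\I$ preserves
consistency. So there is a consistent set of one of two kinds.
\begin{enumerate}
\item It is $\I$ with one block removed. There are at most $K$ such
sets. A single new test rules out a given one with probability
$x^{N-1}(1-x)\ge1/(4K)$, because $x^{N-1}\ge1/2$ and $1-x\ge1/(2K)$.
\item It has size $N$ and contains $a\ge1$ blocks outside $\I$. For each
$a$ there are at most $(nK)^a$ such sets. A single new test rules out a
given one with probability $2x^N(1-x^a)\ge1-x^a$.
\end{enumerate}
The new tests are independent and $nKx^{T_1}\le1/C$, so
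\begin{align*}
 \Pr(\hat\I\ne\I)&\le Ke^{-T_1/(4K)}+\sum_{a\ge1}\bigl(nKx^{T_1}\bigr)^a\\
 &\le Kn^{-1/4}+\frac1{C-1}\;\to\;0 .
\end{align*}
By Lemma~\ref{lem:count}, $\Pr(\E)\to0$ on average over the design, and
hence for some fixed sequence of matrices. Theorem~\ref{thm:conv} then
gives $\tau^*=\beta$. \hfill$\square$

\end{document}
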